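\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\fat}{\mathrm{fat}^*}

\title{Evaluation Complexity Bounds for Codec Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convergence theory says how many samples suffice to choose among $K$ codecs. The expensive operation, however, is running a codec on a sample. We determine how many such evaluations are needed, up to logarithmic factors, under arbitrary dependence between the scores of different codecs. For every distribution of finite-precision scores with means bounded away from zero, the cost of high-confidence selection is determined by the gaps and by how well the scores of a \emph{single} sample can be reconstructed from a few of them. For every known set of possible score patterns, we characterize the cost of estimating all means to accuracy $\eps$. For binary scores this cost is $\tilde\Theta(d^*/\eps^2+q/\eps)$, where $d^*$ is the \emph{dual} VC dimension and $q$ is the number of queries needed to identify one pattern. For nonlinear models with $r$ unknown latent factors, the optimal cost is $\tilde\Theta(r/\eps^2+K\sqrt r/\eps)$, compared with the bandit rate $K/\eps^2$.
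\end{abstract}

\section{Introduction}

A service that compresses media can choose its codec by trying candidates on files drawn from its own traffic. Sanford, Cousins and Upfal \cite{scu} treat this as a learning problem. Their Global Sampling algorithm runs every codec on every sample and gives simultaneous confidence intervals. Their Progressive Sampling with Pruning algorithm saves work by dropping codecs that are demonstrably poor. Both let codecs share samples, and the authors expect this, together with uniform convergence, to give an advantage over bandit methods on large families.

Their guarantees do not say how large that advantage can be. Each surviving codec is still run on each sample, so $K$ close competitors cost order $K/\eps^2$ evaluations, as they do for a bandit algorithm. Pruning uses only the fact that some codecs are bad. It does not use the fact that the scores of a few codecs on a file may predict the scores of the others.

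We show that such prediction accounts for all possible savings, up to logarithmic factors. Any method of predicting a sample's scores from a few probes can be turned into a selection algorithm whose confidence intervals remain valid even when the predictions are poor. Conversely, any correct algorithm that uses few evaluations can be turned into such a predictor.

Our contributions are the following.
\begin{enumerate}
\item We characterize the instance-optimal cost of selection under arbitrary dependence, and attain it with one algorithm as the failure probability tends to zero (Theorem~\ref{thm:instance}). Means and covariances do not determine this cost.
\item We characterize the distribution-free cost of simultaneous estimation, for every set of score patterns and every accuracy (Theorem~\ref{thm:class}). The VC dimension governs the number of samples, and the dual VC dimension governs the leading term in the number of evaluations.
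\item We give a general bound for patterns that must themselves be learned. It is tight for latent factor models, and it shows that bounded VC dimension always gives a polynomial saving over the bandit rate (Theorem~\ref{thm:unknown}).
\end{enumerate}

\section{Background}

\subsection{Codec Selection Problem}

Let $\HC$ be a family of $K\ge2$ codecs. Scores lie in a finite set of rationals $\A$ with $\{0,1\}\subseteq\A\subseteq[0,1]$, and lower is better. The precision is $b=\log_2|\A|$. A random sample has a \emph{score vector} $Y\in\A^K$ with unknown law $\D$ and means $\mu_h=\E Y_h$. Fix a best codec $*$, and call $h$ \emph{$\eps$-optimal} if $\mu_h\le\mu_*+\eps$.

An algorithm has access to independent copies $Y^1,Y^2,\dots$. One \emph{evaluation} reveals one entry $Y^i_h$ of its choice, and it learns about samples in no other way. Choices may be adaptive and randomized. We write $N$ for the number of evaluations and $N_h$ for the number spent on $h$. We consider two tasks.
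\begin{itemize}
\item \emph{Selection}: output an $\eps$-optimal codec. An algorithm is \emph{$(\eps,\delta)$-correct} if it does so with probability at least $1-\delta$ for every law on $\A^K$.
\item \emph{Uniform estimation}: estimate every $\mu_h$ to within $\eps$. Done for each criterion, this supplies the intervals from which \cite{scu} handle objectives and constraints. It also gives selection at accuracy $2\eps$.
\end{itemize}
A \emph{decoder} is a randomized procedure that adaptively probes entries of one score vector and then outputs a vector of predictions.

Throughout, $0<\eps\le1/16$, and $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of $L=\ln(K/\eps)$.

\subsection{Uniform Convergence and Its Dual}

Arrange the scores in a table, with a row for each codec and a column for each sample. Sample complexity bounds for algorithm selection \cite{gupta,balcan,scu} measure the rows as functions of the sample. We also need to measure the columns as functions of the codec.

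\begin{definition}[Dual Fat-Shattering Dimension]
For $\Y\subseteq\A^K$, let $\fat(\gamma)$ be the largest size of a set $S\subseteq\HC$ with thresholds $(t_h)_{h\in S}$ such that, for every $\sigma\in\{\pm1\}^S$, some $y^\sigma\in\Y$ satisfies $\sigma_h(y^\sigma_h-t_h)\ge\gamma$ for all $h\in S$.
\end{definition}

For binary scores and $0<\gamma\le1/2$, this is the dual VC dimension $d^*$. We use four published results.

\begin{theorem}[Standard Bounds]\label{thm:tools}\leavevmode
\begin{enumerate}
\item \cite{abch} For $0<\gamma\le1/2$, the set $\Y$ is covered by at most $\exp(C\,\fat(\gamma/4)\ln^2(2K/\gamma))$ sup-norm balls of radius $\gamma$.
\item \cite{haussler} A subset of $\{0,1\}^m$ with VC dimension at most $d$ and pairwise Hamming distances at least $\rho m$, where $0<\rho\le1$, has at most $e(d+1)(2e/\rho)^d$ elements.
\item \cite{maurer} For $n\ge2$ i.i.d.\ variables in an interval of length $a$, with unbiased sample variance $V$, the sample mean is within $\sqrt{2V\ell/n}+7a\ell/(3(n-1))$ of the mean with probability at least $1-4e^{-\ell}$.
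\item \cite{erdos} If $a_1,\dots,a_n\ge\gamma>0$ and the $\xi_i$ are independent fair signs, then $\sum_i\xi_ia_i$ lies in any given open interval of length $2\gamma$ with probability at most $n^{-1/2}$.
\end{enumerate}
\end{theorem}

\subsection{On Bandits and Shared Samples}

For independent scores, selection costs $\Theta(K\eps^{-2}\ln(1/\delta))$ in the worst case \cite{evendar,mannor}. The closest work on dependent scores is by Saad, Blanchard and Verzelen \cite{saad}. Up to logarithms, they identify the best arm with
\begin{equation}\label{eq:saad}
\sum_{h\ne*}\ \min_{g:\,\mu_g<\mu_h}\left\{\frac{\mathrm{Var}(Y_h-Y_g)}{(\mu_h-\mu_g)^2}+\frac1{\mu_h-\mu_g}\right\}
\end{equation}
evaluations. They also study comparisons with convex combinations of arms. Their lower bounds are sharp for particular positively correlated instances, and they leave a general lower bound open. Other work exploits dependence through optimal linear estimators \cite{schaden,croci}, low-rank factorization \cite{tolochinsky}, or proxy scores \cite{ma}. Chernoff's theory of sequential design \cite{chernoff} expresses high-confidence costs as the value of a game against alternative distributions. Theorem~\ref{thm:instance} can be read as an approximate solution of that game for shared samples.

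Several of our ingredients are borrowed. The telescoping estimator is multilevel Monte Carlo, which Heinrich and Sindambiwe \cite{heinrich} used to obtain optimal rates for smooth parametric integrals. The analysis of our decoders follows that of Gibbs prediction \cite{hks}. Separating exploration from verification follows Karnin \cite{karnin}, and the count of tables of bounded VC dimension is in the spirit of \cite{amy}. The lower bounds use change of measure \cite{kaufmann}, Maurey's sampling argument \cite{pisier}, and rectangle and embedding arguments from communication complexity; see \cite{shamir} for related information constraints in statistics.

\section{Characterizations of Evaluation Complexity}

\subsection{Individual Distributions}

Put $a_h=\mu_h-\mu_*+2\eps$. For $h\ne*$, let $Z_h=(Y_h-Y_*)/a_h$. Define
\[
\tau(k)=\inf_{\hat Z}\ \max_{h\ne*}\E(\hat Z_h-Z_h)^2,\qquad
W=\sup_{k>0}k\,\tau(k),\qquad U=\sum_{h\ne*}\frac1{a_h}.
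\]
The infimum is over decoders that make at most $k$ probes in expectation. They may depend on $\D$.

\begin{theorem}[Instance-Optimal Selection]\label{thm:instance}
Consider laws $\D$ on $\A^K$ with $\mu_*\ge1/4$.
\begin{enumerate}
\item For every such $\D$ and every $\delta<1/4$, every $(\eps,\delta)$-correct algorithm satisfies
\[
\E_\D N\ \ge\ \frac{W+U}{1056}\,\ln\frac1{4\delta}.
\]
\item There is an $(\eps,\delta)$-correct algorithm, given only $K,\A,\eps,\delta$, such that for every such $\D$,
\[
\limsup_{\delta\to0}\frac{\E_\D N}{\ln(1/\delta)}\ \le\ C\ln^5(2K)\,(W+U).
\]
\item The limit in item 2 cannot be dropped. For every $(\eps,1/10)$-correct algorithm, some such $\D$ has $W+U\le C(\eps^{-2}\ln(1/\eps)+K/\eps)$ and $\E_\D N\ge cK/\eps^2$.
\end{enumerate}
\end{theorem}

The ratio between the bounds in items 1 and 2 depends on neither $\eps$, the gaps, nor the precision. In the protocol of \cite{saad}, the codecs run on a sample must be chosen before any of its scores are seen. Both items hold in that protocol, with the same proofs, if the decoders defining $\tau$ are restricted in the same way. This gives the general lower bound sought there, for bounded finite-precision scores in the $(\eps,\delta)$ setting.

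For an example, let $K=2^n$. Let $K-1$ codecs score the nonzero parities of $n$ fair bits, and let the last score an independent coin of mean $1/2-\eps$. Then $n+1$ probes determine $Y$, so $W+U=O(\eps^{-2}\ln K+K/\eps)$. The bound \eqref{eq:saad} is of order $K/\eps^2$.

Now replace the parities by independent fair coins. Every pair of scores keeps its joint law. But a decoder with $K/4$ expected probes leaves some competitor unprobed with probability at least $1/2$, so $W\ge cK/\eps^2$. Hence no function of the means and covariances characterizes the cost.

\subsection{Known Score Patterns}

Suppose we know a nonempty set $\Y\subseteq\A^K$ containing every possible score vector. For instance, distortion may be monotone in bit-rate, or piecewise constant in a tuning parameter. Let $N(\Y,\eps)$ be the least budget with which uniform estimation succeeds with probability at least $9/10$ for every law on $\Y$. Coordinatewise medians give confidence $1-\delta$ at an additional factor $O(\ln(1/\delta))$.

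Let $q(\gamma)$ be the least $k$ such that some decoder with at most $k$ probes recovers each $y\in\Y$ to within $\gamma$ in sup norm, with probability at least $4/5$. For binary scores and $\gamma<1/2$, this is the randomized membership query complexity $q$ of exactly learning $\Y$ \cite{angluin}. Define
\[
\Phi(\eps)=\sup_{\gamma\ge\eps}\left\{\Big(\frac\gamma\eps\Big)^2\fat(\gamma)+\frac\gamma\eps\,q(\gamma)\right\}.
\]

\begin{theorem}[Distribution-Free Evaluation Complexity]\label{thm:class}
For every $\Y$ and $\eps$,
\[
\frac{\Phi(100\eps)}{9b}\ \le\ N(\Y,\eps)\ \le\ \tilde O\big(\Phi(\eps/16)\big).
\]
In particular, for every $\Y\subseteq\{0,1\}^K$ and every $\eps\le1/400$,
\[
N(\Y,\eps)=\tilde\Theta\Big(\frac{d^*}{\eps^2}+\frac q\eps\Big).
\]
\end{theorem}

Consider binary scores with at most $t$ constant pieces along an ordered list of codecs, where $3\le t\le K$. The VC dimension is $O(\ln t)$, so $O(\eps^{-2}\ln t)$ samples suffice \cite{balcan}. Here $d^*=t$ and $q=\Theta(K)$, so the number of evaluations is $\tilde\Theta(t/\eps^2+K/\eps)$.

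For monotone real scores, $\fat(\gamma)=O(1/\gamma)$, and binary search gives $q(\gamma)=O(\gamma^{-1}\ln K)$. All $K$ means then cost $\tilde O(\eps^{-2})$ evaluations in total.

\subsection{Unknown Score Patterns}

The next result does not require the patterns to be known. All its bounds concern fixed budgets and success probability $9/10$. The upper bounds are for uniform estimation, and the lower bounds hold even for selection.

\begin{theorem}[Learning the Structure]\label{thm:unknown}\leavevmode
\begin{enumerate}
\item Suppose the $K\times m$ table of $m$ independent samples lies almost surely in a known set $\T$. Let $H_m(\gamma)$ be the logarithm of the sup-norm covering number of $\T$ at radius $\gamma$. Then it suffices to take
\[
N=\tilde O\Big(Km+\frac K\eps+\frac1{\eps^2}+\sup_{\gamma\ge\eps/4}\frac{\gamma^2H_m(\gamma)}{m\eps^2}\Big).
\]
\item Suppose the score of $h$ on sample $x$ is within $\eps/8$ of $F(\theta_h,\zeta_x)$. Here $F$ is known and $\lambda$-Lipschitz in sup norm, while $\theta_h,\zeta_x\in[0,1]^r$ are unobserved. Then it suffices to take
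\[
N=\tilde O\big((r/\eps^2+K\sqrt r/\eps)\ln(2+\lambda)\big).
\]
If $2\le r\le\min\{K,1/(64\eps^2)\}$, some $F$ with $\lambda\le\eps^{-2}$ requires $N\ge c(r/\eps^2+K\sqrt r/\eps)$.
\item Suppose the scores are binary and all that is known is that $\HC$ has VC dimension at most $d$, where $d\ge1$. Then $N=\tilde O(K/\eps+K^{1-1/d}/\eps^2)$ suffices. If $\eps\ge K^{-2^{d-1}/(d+1)}$, then $N\ge c(K/\eps+K^{1-4/(d+1)}/\eps^2)$ is necessary.
\end{enumerate}
\end{theorem}

Item 3 confirms, in terms of evaluations, the expectation of \cite{scu} that uniform convergence yields an advantage over bandit methods. We prove the upper bounds in Section~\ref{sec:alg} and the lower bounds in Appendix~\ref{app}.

\section{Codec Selection Algorithms}\label{sec:alg}

\subsection{Multilevel Sampling with Pruning Algorithm}

In this subsection the targets $Z_h$, for $h\in G\subseteq\HC$, are arbitrary real functions of $Y$. We want their means to accuracy $\eta$.

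A \emph{ladder} for $R\subseteq G$ consists of decoders $\hat Z^0,\dots,\hat Z^J$ and numbers $\gamma_0,\dots,\gamma_J$, with $J\ge1$. The decoder $\hat Z^0$ outputs a constant, and $|\hat Z^j_h-Z_h|\le\gamma_j$ holds surely for all $h\in R$ and all $j$. A ladder may be drawn at random before it is used.

Algorithm~\ref{alg} runs cheap decoders on many samples and corrects them with expensive decoders on few samples. It removes a codec once that codec's interval is narrow, so that later ladders can concentrate on the rest.

\begin{algorithm}[h]
\caption{Multilevel Sampling with Pruning, with parameters $J,B,\eta$}\label{alg}
\begin{algorithmic}[1]
\State $R\gets G$, \quad $T\gets\lceil\log_2(40K)\rceil$, \quad $\ell\gets\ln(160KJT)$
\For{$T$ rounds, or until $R$ is empty}
\State Obtain a ladder for $R$
\For{$j=1,\dots,J$}
\State Run $\hat Z^j$ and $\hat Z^{j-1}$ on each of $n_j=1+\lceil B2^{-j}\rceil$ fresh samples
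\State Let $e_{jh}$ and $V_{jh}$ be the sample mean and variance of $\hat Z^j_h-\hat Z^{j-1}_h$
\EndFor
\For{$h\in R$}
\State $r_h\gets\gamma_J+\sum_j\sqrt{2V_{jh}\ell/n_j}+\sum_j14(\gamma_j+\gamma_{j-1})\ell/(3(n_j-1))$
\If{$r_h\le\eta$} report $\hat Z^0_h+\sum_je_{jh}$ and remove $h$ from $R$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of Algorithm~\ref{alg}]\label{thm:alg}\leavevmode
\begin{enumerate}
\item For every $B>0$, with probability at least $39/40$, every reported estimate is within $\eta$ of $\E Z_h$.
\item Suppose that for every $R$ and $0\le j\le J$,
\[
\gamma_J\le\frac\eta2,\qquad\gamma_j\le\frac u{2^j},\qquad\frac1{|R|}\sum_{h\in R}\E(\hat Z^j_h-Z_h)^2\le\frac v{2^j},
\]
where the expectation includes the draw of the ladder. If $B\ge768\,\ell\,(J^2v/\eta^2+Ju/\eta)$, then every $h\in G$ is reported with probability at least $39/40$.
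\item If $\hat Z^j$ makes at most $\kappa2^j$ probes, the decoders use $O(\kappa T(JB+2^J))$ evaluations in total. The same implication holds in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the ladder, the expectations of the differences telescope to $\E\hat Z^J_h-\hat Z^0_h$, and $|\E\hat Z^J_h-\E Z_h|\le\gamma_J$. The $j$th difference lies in an interval of length $2(\gamma_j+\gamma_{j-1})$. Item 1 follows from Theorem~\ref{thm:tools}(3) and a union bound over codecs, levels and rounds.

For item 2, the last sum in $r_h$ is at most $14\ell Ju/B\le\eta/4$. The average of $\E V_{jh}$ over $R$ is at most $2(v2^{-j}+v2^{1-j})=6v2^{-j}$. By Jensen's inequality, the middle sum has expected average at most $J\sqrt{12v\ell/B}\le\eta/8$. A codec survives only if this sum exceeds $\eta/4$. By Markov's inequality, each round therefore at least halves $|R|$ in expectation. After $T$ rounds, $\E|R|\le1/40$.

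Item 3 follows by summing $2\kappa2^jn_j$ over levels and rounds.
\end{proof}

\subsection{Decoders from Covers}

Write $\alpha_s=2^{-s-1}$ for $s\ge0$.

\begin{lemma}\label{lem:cover}
Let $\T$ and $H_m$ be as in Theorem~\ref{thm:unknown}(1), and let $\omega$ be a distribution on $\HC$. After fully evaluating at most $m-1$ samples, one can construct, for all integers $k,S\ge1$, a decoder with at most $k$ probes such that
\[
\sum_h\omega(h)\,\E(\hat Y_h-Y_h)^2\ \le\ \alpha_S^2+\frac{36}{mk}\sum_{s=1}^S\alpha_s^2H_m(\alpha_s).
\]
The expectation includes the construction.
\end{lemma}

\begin{proof}
Choose $i$ uniformly from $\{1,\dots,m\}$ and evaluate $Y^1,\dots,Y^{i-1}$ fully. The decoder treats its input as column $i$ of the table. It draws $t$ uniformly from $\{1,\dots,k\}$ and probes codecs $h_1,\dots,h_{t-1}$ drawn independently from $\omega$. Fix a minimal $\alpha_s$-cover of $\T$ for each $s$. Among its centers that are within $\alpha_s$ of every entry seen, the decoder draws one uniformly. Let $c^s$ be column $i$ of that center.

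Fix $s$. For the analysis take the input to be $Y^i$, and let $n_{i,t}$ count the eligible centers. For a further draw $h_t\sim\omega$, the conditional probability that $|c^s_{h_t}-Y^i_{h_t}|>\alpha_s$ is
\[
1-n_{i,t+1}/n_{i,t}\le\ln(n_{i,t}/n_{i,t+1}).
\]
We have $n_{i,k+1}\ge n_{i+1,1}$, and $n_{m+1,1}\ge1$ because the whole table lies in $\T$. Summing over $i$ and $t$ therefore gives at most $H_m(\alpha_s)$. So, for $h\sim\omega$, scale $s$ fails to be $\alpha_s$-accurate at $h$ with probability at most $H_m(\alpha_s)/(mk)$.

Now combine the scales in each coordinate. Start with $p_0=1/2$, let $p_s$ be the point of $[p_{s-1}-\alpha_{s-1},p_{s-1}+\alpha_{s-1}]$ nearest to $c^s_h$, and output $p_S$. If scales $1,\dots,s$ succeed, induction gives $|p_s-Y_h|\le\alpha_s$. If the first failure is at scale $s$, then $|p_{s-1}-Y_h|\le\alpha_{s-1}$ and all later moves total at most $2\alpha_{s-1}$. The final error is then at most $6\alpha_s$. Summing over the first failing scale proves the bound.
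\end{proof}

\subsection{Uniform Estimation}

In both proofs below, take $Z=Y$ and $\eta=\eps$, and choose $S$ with $\eps/4<\alpha_S\le\eps/2$. We apply Lemma~\ref{lem:cover} afresh in each round, with $\omega$ uniform on $R$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:class}]
Write $\Phi=\Phi(\eps/16)$. Let $\rho_j$ be the smallest of $\alpha_0,\dots,\alpha_S$ with $q(\rho_j)<2^j$. It exists because $q(1/2)=0$. Let $J$ be the least index with $\rho_J=\alpha_S$. Since $q\le K$, we have $2^J\le2K$.

Let $\hat Z^0$ output the midpoint of each coordinate's range over $\Y$, and let $\rho$ be the largest half-range. Since $q(\rho_0)=0$, any two patterns are within $\rho_0$ of a common vector. Hence $\rho\le\rho_0$. If $J=0$, no evaluations are needed, so assume $J\ge1$.

For $j<J$ we have $q(\rho_j/2)\ge2^j$, which gives $2^j\rho_j\le2\eps\Phi$. This also holds for $j=J$, as $\rho_J\le\rho_{J-1}/2$. In particular $2^J\le8\Phi$. Either $\rho\le\eps$ or $\fat(\rho)\ge1$, so $\rho^2\le C\eps^2\Phi$.

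For $j\ge1$, take the coordinatewise median of $CL$ runs of a decoder attaining $q(\rho_j)$. It is within $\rho_j$ of $Y$ except with probability at most an arbitrarily large fixed power of $\eps/K$. The algorithm calls it only polynomially many times in $K/\eps$, because $\Phi\le CK/\eps^2$. At a cost of $1/40$ in probability, we may therefore analyze the run in which every failed median is replaced by $Y$.

Let $\hat Z^J$ be this median. For $0<j<J$, apply Lemma~\ref{lem:cover} with $m=1$, $\T=\Y$ and $k=2^j$, and clip its output to within $\rho_j$ of the median. Clipping increases no coordinate's error, and bounds every error by $2\rho_j$. By Theorem~\ref{thm:tools}(1), this ladder satisfies Theorem~\ref{thm:alg} with
\[
u=4\eps\Phi,\qquad v=CL^3\eps^2\Phi,\qquad\kappa=CL.
\]
It uses $\tilde O(\Phi)$ evaluations and fails with probability at most $3/40$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:unknown}]
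For item 1, take $J=\lceil\log_2K\rceil$. Let $\hat Z^0=1/2$, and let $\hat Z^J$ probe everything. For $0<j<J$, use Lemma~\ref{lem:cover} with $k=2^j$ and clip to $[0,1]$. Theorem~\ref{thm:alg} applies with $u=K$ and
\[
v=1+K\eps^2+CL\sup_{\gamma\ge\eps/4}\gamma^2H_m(\gamma)/m.
\]
Constructing the ladders takes at most $TKm$ further evaluations.

For item 2, round all latent vectors to within $\eps/(8\lambda)$. This gives $H_m(\eps/4)\le(K+m)r\ln(1+8\lambda/\eps)$. Take $m=\lceil\sqrt r/\eps\rceil$.

For item 3, order the rows of a table so that each is farthest, in Hamming distance, from the set of its predecessors. If row $i\ge2$ is at distance $\rho m$ from that set, the first $i$ rows are pairwise at least $\rho m$ apart. By Theorem~\ref{thm:tools}(2), $\rho\le Ci^{-1/d}$. A table is determined by the order, the first row, each other row's nearest predecessor, and the positions where the two differ. Hence
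\[
\ln|\T|\le2K\ln K+CmK^{1-1/d}\ln(2K)\ln(m+1).
\]
Take $m=\lceil1/\eps\rceil$.
\end{proof}

\subsection{Instance-Optimal Selection}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(2)]
A \emph{plan} specifies a candidate $g$, positive scales $a'_h$ for $h\ne g$, a ladder for $Z'_h=(Y_h-Y_g)/a'_h$, an integer $B$, and an integer cap on evaluations. The bounds $\gamma_j$ must hold on all of $\A^K$. Its decoders are finite mixtures of decision trees, and all its numbers are rational. There are countably many plans.

To test a plan, run Algorithm~\ref{alg} with $\eta=1/4$, rejecting if the cap would be exceeded. Accept if every estimate $\hat z_h$ is reported and satisfies $a'_h(\hat z_h-1/4)\ge-\eps$. Under any law for which $g$ is not $\eps$-optimal, the acceptance probability is at most $1/40$, by Theorem~\ref{thm:alg}(1).

\emph{A cheap plan exists for $\D$.} Take $g=*$, rational $a'_h\in[a_h/2,a_h]$, and $J=\lceil\log_2K\rceil$. A decoder with $1/2$ expected probes ignores its input with probability at least $1/2$, so $\max_h\mathrm{Var}(Z_h)\le4W$. At level $0$, output the means of the $Z'_h$.

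At level $j\ge1$, rescale a decoder that nearly attains $\tau(2^j)\le W2^{-j}$, and clip to $[-1/a'_h,1/a'_h]$. In addition, probe $*$ and the $2^j$ competitors with smallest $a_h$ (all of them if there are fewer), and output their targets exactly. Every other competitor has $1/a_h\le U2^{-j}$, and hence error at most $4U2^{-j}$. Level $J$ is exact.

There are only finitely many decision trees without repeated probes. Replacing outputs by their conditional means given the tree and its leaf increases no error. We may then approximate the outputs and mixing weights by rationals, keeping the exact outputs exact. The resulting ladder has $u=4U$, $v=16W+U$ and $\kappa=4$. Since $U\ge K-1$, Theorem~\ref{thm:alg} bounds the expected cost by $C\ln^5(2K)(W+U)$. Set the cap to $40$ times this bound, rounded up.

With probability at least $37/40$, the run finishes within the cap and reports every estimate accurately. It then accepts, because
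\[
a'_h(\hat z_h-1/4)\ge\mu_h-\mu_*-a_h/2\ge-\eps.
\]

\emph{Finding a cheap plan.} Fix an enumeration of the plans and put $n=\lfloor\ln^{1/4}(1/\delta)\rfloor$. Among the first $n$ plans, test each one with cap at most $n$ a total of $n$ times. This costs at most $n^3=o(\ln(1/\delta))$. Of the plans with acceptance frequency at least $0.85$, choose one with the smallest cap. Test it $\lceil8\ln(2/\delta)\rceil$ more times, and output its candidate if at least half of these tests accept. If there is no such plan, or it fails, evaluate all codecs on $\lceil2\eps^{-2}\ln(4K/\delta)\rceil$ fresh samples and output the empirical best.

By Hoeffding's inequality, each of the two ways of stopping errs with probability at most $\delta/2$, under every law. Under $\D$, all the frequencies are accurate to $0.05$ except with probability at most $2ne^{-n/200}$. This exceptional event contributes $o(\ln(1/\delta))$ to the expected cost. Outside it, for small $\delta$, the cheap plan qualifies. The chosen plan then has no larger cap and has acceptance probability at least $0.8$. So the fallback is used with probability $o(1)$, and the bound follows.
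\end{proof}

\section{Discussion and Open Questions}

The results separate two resources. The number of samples depends on how many ways the codecs can behave across samples. The number of evaluations depends on how many ways a sample can behave across codecs, and on how hard that behavior is to discover.

Several questions remain. We have not optimized the logarithmic factors, and our decoders and plans need not be computationally efficient. The lower bound in Theorem~\ref{thm:class} concerns uniform estimation. Selection can be easier for a particular $\Y$, for example when one codec is always best, and a characterization for every $\Y$ is open. Theorem~\ref{thm:unknown}(3) determines the exponent of $K$ only as $1-\Theta(1/d)$. Finally, it would be useful to treat codecs with different running times.

\appendix
\section{Proofs}\label{app}

We repeatedly use the following \emph{rectangle property}. Fix the algorithm's internal randomness. The inputs that produce a given finite transcript form a product set $\prod_iA_i$, where $A_i$ consists of the vectors that agree with the entries observed in $Y^i$.

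\subsection{The Instance Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(1)]
Assume $\bar N=\E_\D N<\infty$, and put $\Lambda=\frac12\ln\frac1{4\delta}$. For another law $\D'$, let
\[
I(\D')=\E_\D\sum_i\ln\frac{\D(A_i)}{\D'(A_i)}
\]
be the expected log-likelihood ratio of the transcript. Suppose that, under $\D$, the output has probability at least $1/2$ of being incorrect for $\D'$. That event has probability at most $\delta$ under $\D'$, so the log-sum inequality gives
\begin{equation}\label{eq:com}
I(\D')\ge\tfrac12\ln(1/\delta)-\ln2=\Lambda.
\end{equation}

\emph{Step 1: the term $U$.} Let $h$ be a codec that is output with probability at most $1/2$. Obtain $\D'$ by independently replacing $Y_h$ with $0$ with probability $p$, where $1-p=(\mu_*-2\eps)/\mu_h$. Then $h$ is the only $\eps$-optimal codec for $\D'$. We have $\D'(A_i)\ge(1-p)\D(A_i)$ always, and $\D'(A_i)=\D(A_i)$ if $h$ was not evaluated on sample $i$. Therefore
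\[
\Lambda\le\E N_h\,\ln\Big(1+\frac{a_h}{\mu_*-2\eps}\Big)\le8a_h\,\E N_h.
\]
This applies to all codecs but at most one. Since $a_*$ is the smallest scale, summing gives
\begin{equation}\label{eq:U}
U\le8\bar N/\Lambda.
\end{equation}

\emph{Step 2: the algorithm as a measure on trees.} Fix the internal randomness and all samples except $Y^i$. The probes of $Y^i$, with repetitions omitted, then follow a deterministic decision tree $t_i$. This tree is independent of $Y^i$. For each of the finitely many trees $t$ that make at least one probe, put $\nu(t)=\sum_i\Pr(t_i=t)$. If $c(t)\ge1$ is the expected number of probes of $t$ under $\D$, then
\[
\sum_t\nu(t)c(t)\le\bar N.
\]
On $L_2(\D)$, let $P_t\phi=\E[\phi\mid\text{leaf of }t]-\E\phi$. This is an orthogonal projection. Define $M=\sum_t\nu(t)P_t$.

For $\|\phi\|_\infty\le1/4$, consider the laws $\D^\pm$ with densities $1\pm(\phi-\E\phi)$ with respect to $\D$. They satisfy $\D^\pm(A_i)/\D(A_i)=1\pm(P_{t_i}\phi)(Y^i)$. We use $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The linear terms have mean zero by independence, so
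\[
I(\D^\pm)\le\langle\phi,M\phi\rangle.
\]
Sums and expectations may be exchanged because the terms are bounded and at most $N$ of them are nonzero.

Fix $h\ne*$ and let $z=Z_h-\E Z_h$. We claim that
\begin{equation}\label{eq:claim}
\|\phi\|_\infty\le1/4\ \text{ and }\ \langle\phi,M\phi\rangle<\Lambda\quad\Longrightarrow\quad|\langle\phi,z\rangle|\le1.
\end{equation}
By \eqref{eq:com}, the output under $\D$ is correct for each of $\D^\pm$ with probability greater than $1/2$. So some codec $g$ is $\eps$-optimal for both. Their means are $\mu_f\pm\xi_f$, where $\xi_f=\mathrm{Cov}(\phi,Y_f)$. Hence $|\xi_f-\xi_g|\le\mu_f-\mu_g+\eps\le\mu_f-\mu_*+\eps$ for every $f$. Taking $f=h$ and $f=*$ gives $|\xi_h-\xi_*|\le a_h$, which is \eqref{eq:claim}.

\emph{Step 3: decomposing the target.} Let $\phi$ maximize $\langle\phi,z\rangle-\langle\phi,M\phi\rangle/\Lambda$ over $\|\phi\|_\infty\le1/4$. Put $s=\langle\phi,M\phi\rangle/\Lambda$, $\psi_h=2\phi/\Lambda$ and $\rho_h=z-M\psi_h$. The gradient at $\phi$ is $\rho_h$, so optimality gives $\langle\phi,\rho_h\rangle=\E|\rho_h|/4$. Thus
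\[
\langle\phi,z\rangle=2s+\E|\rho_h|/4.
\]
If $s\ge1$, applying \eqref{eq:claim} to $\phi/\sqrt{2s}$ gives $2s\le\sqrt{2s}$, which is false. So \eqref{eq:claim} applies to $\phi$ itself, and we obtain
\begin{equation}\label{eq:dec}
Z_h=\E Z_h+M\psi_h+\rho_h,\qquad\langle\psi_h,M\psi_h\rangle=4s/\Lambda\le2/\Lambda,\qquad\E|\rho_h|\le4.
\end{equation}

\emph{Step 4: the decoder.} Fix $k>0$ and put $\lambda=k/(2\bar N)$. Draw independent Poisson variables $n_t$ with means $\lambda\nu(t)$. Run every tree with $n_t>0$ on the \emph{same} input $Y$. This takes at most $k/2$ probes in expectation, and it determines, for all $h$ at once,
\[
X_h=\frac1\lambda\sum_tn_t\,(P_t\psi_h)(Y).
\]
Given $Y$, this variable has mean $(M\psi_h)(Y)$ and variance $\lambda^{-1}\sum_t\nu(t)(P_t\psi_h)(Y)^2$. Hence $\E(X_h-M\psi_h)^2\le2/(\lambda\Lambda)$.

Let $\hat Z_h$ be $\E Z_h+X_h$ clipped to $[-1/a_h,1/a_h]$. By \eqref{eq:dec},
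\[
|\hat Z_h-Z_h|\le|X_h-M\psi_h|+\min\{|\rho_h|,2/a_h\},
\qquad\text{so}\qquad
\E(\hat Z_h-Z_h)^2\le\frac{8\bar N}{k\Lambda}+\frac{16}{a_h}.
\]
At most $k/4$ competitors have $1/a_h>4U/k$. We compute their targets exactly instead, using at most $k/2$ further probes. It follows that $k\tau(k)\le8\bar N/\Lambda+64U$. Together with \eqref{eq:U}, this gives $W+U\le528\bar N/\Lambda$.
\end{proof}

\subsection{The Lower Bound for Known Patterns}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:class}]
Fix an algorithm with budget $N=N(\Y,\eps)$. Given $y^1,\dots,y^n\in\Y$, we can run it on their empirical distribution by giving each sample an independent uniform label in $\{1,\dots,n\}$. It makes at most $N$ probes of these vectors. With probability at least $9/10$, it finds $\sum_iy^i$ to within $n\eps$ in sup norm.

\emph{The term $q$.} Let $\gamma\ge\eps$ and $n=\lfloor\gamma/\eps\rfloor$, and let $\pi$ be any law on $\Y$. To decode $y\sim\pi$, place it at a uniform position among $n-1$ independent draws from $\pi$ that we generate ourselves. Run the simulation and subtract the known vectors from the estimated sum.

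By symmetry, the expected number of probes of $y$ is at most $N/n$. Stopping before this number exceeds $10N/n$ leaves a decoder with error at most $\gamma$ with probability at least $4/5$. Since $\pi$ was arbitrary, the minimax theorem gives $q(\gamma)\le10N/n$. Thus $(\gamma/\eps)q(\gamma)\le20N$.

\emph{The term $\fat$.} Let $\gamma\ge100\eps$ and $n=\lfloor(\gamma/\eps)^2/100\rfloor\ge100$. Let $S$ be a $\gamma$-shattered set of size $d\ge1$. Take $y^i=y^{\sigma^i}$ for independent uniform $\sigma^i\in\{\pm1\}^S$. Suppose that $Nb\le nd/400$.

Include the labels and internal randomness in the transcript. It carries at most $Nb$ bits of information about the $nd$ independent signs. So for some $h\in S$, the expected entropy losses of $\sigma^1_h,\dots,\sigma^n_h$ sum to at most $n/400$ bits. Call $i$ \emph{uncertain} if the posterior probability of $\sigma^i_h=1$ lies in $[1/4,3/4]$. Any other sign has lost more than $1/6$ of a bit. By Markov's inequality, at least $n/2$ indices are uncertain with probability at least $0.97$.

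Condition on such a transcript. The $y^i$ remain independent, by the rectangle property. For uncertain $i$, we may generate $y^i_h$ so that, with probability $1/2$, it is a fair choice between a random value at least $t_h+\gamma$ and a random value at most $t_h-\gamma$. By a Chernoff bound, at least $n/8$ indices are of this kind, except with probability $e^{-n/32}$. Condition on everything but these fair choices.

Success requires $\sum_iy^i_h$ to lie in a fixed closed interval of length $2n\eps$. At most $n\eps/\gamma+1$ open intervals of length $2\gamma$ cover it. By Theorem~\ref{thm:tools}(4), the success probability is at most
\[
0.03+e^{-n/32}+\sqrt8\,\big(\sqrt n\,\eps/\gamma+n^{-1/2}\big)<0.7,
\]
a contradiction. Hence $(\gamma/\eps)^2\fat(\gamma)\le80000\,bN$. Combining the two terms gives $\Phi(100\eps)\le8bN+N/5\le9bN$.
\end{proof}

\subsection{The Cost of Unknown Structure}

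\begin{lemma}\label{lem:sparse}
Let $\beta\ge1$ and $n$ be integers with $w=\beta^2\le n/2$ and $\beta/n>\eps$. Let samples be uniform on $\{1,\dots,n\}$. In the null model, each codec's score is the indicator of an independent uniform $w$-element subset. In alternative $h$, the subset of codec $h$ has $w-\beta$ elements instead. Suppose an algorithm selects an $\eps$-optimal codec with probability at least $3/4$ under each alternative. Then, under the null, $\E N\ge(K-1)n/6144$. Probabilities include the choice of subsets.
\end{lemma}

\begin{proof}
Fix a codec $h$ that is output with probability at most $1/2$ under the null. Generate its scores by dealing from a shuffled deck of $n$ zeros and ones, one card for each new point at which it is evaluated.

Suppose $t\le n/4$ cards have been dealt, of which $o$ were ones. The next is a one with probability $p=(w-o)/(n-t)\le2/3$ under the null, and $p'=p-\beta/(n-t)$ under alternative $h$. The relative entropy of this draw satisfies
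\[
\mathrm{kl}(p',p)\le\frac{(p-p')^2}{p(1-p)}\le\frac{4w}{n(w-o)}.
\]
Under the alternative, $w-o\ge1$, and $o$ has mean and variance at most $w/4$. Chebyshev's inequality gives $\Pr(o>w/2)\le4/w$, so $\E[1/(w-o)]\le6/w$. The first $k=\lfloor n/768\rfloor$ cards therefore have relative entropy at most $24k/n\le1/32$. By Pinsker's inequality, their two laws are within $1/8$ in total variation.

Consider the event that $N_h\le k$ and the output is not $h$. It depends only on these cards and on independent randomness common to both models. It has probability at most $1/4$ under the alternative, where only $h$ is $\eps$-optimal. Under the null, then, $1/2-\E N_h/(k+1)\le3/8$. This gives $\E N_h\ge n/6144$, and at least $K-1$ codecs qualify as $h$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:unknown}]
For item 2, it suffices to obtain each term separately, since we may use the $F$ that gives the larger one.

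Take $F(\theta,\zeta)=\min\{1,\langle\theta,\zeta\rangle\}$, with the $\theta_h$ running through the coordinate vectors and repeating as needed. This model contains every law on $r$ binary codecs. Independent fair coins have $W\ge cr/\eps^2$, as in the example after Theorem~\ref{thm:instance}. Item 1 of that theorem gives $N\ge cr/\eps^2$.

For the other term, apply Lemma~\ref{lem:sparse} with $\beta=\lfloor\sqrt r\rfloor$ and $n=\lfloor\beta/(2\eps)\rfloor$. Its instances are represented by
\[
F(\theta,\zeta)=\max_{i\le r}\,(1-n|\theta_i-\zeta_1|)_+.
\]
Here sample $x$ has $\zeta_1=x/n$, and a codec's vector lists the elements of its subset divided by $n$, padded with zeros. This gives $N\ge cK\sqrt r/\eps$. The two Lipschitz constants are at most $2r$ and $2n$, both at most $\eps^{-2}$.

For item 3, the choice $\beta=1$ and $n=\lfloor1/(2\eps)\rfloor$ has VC dimension at most one and gives $N\ge cK/\eps$. Now put $s=d+1$ and $p=K^{-4/s}/2$. If $p<4\eps$, this bound already suffices. Otherwise take $\beta=\lfloor p/(4\eps)\rfloor$ and $n=\lfloor\beta/(2\eps)\rfloor$. Then $w/n\le p$ and $p/(32\eps^2)\le n\le\eps^{-2}$.

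Shattering $s$ points requires $2^s$ distinct codecs with $s2^{s-1}$ prescribed ones in total. Under any alternative, the probability of this is at most
\[
n^sK^{2^s}p^{s2^{s-1}}\le\eps^{-2s}K^{-2^s}2^{-s2^{s-1}}\le1/16,
\]
by the assumption on $\eps$. The algorithm, with its budget enforced on all inputs, therefore succeeds with probability at least $3/4$ under each alternative. Lemma~\ref{lem:sparse} gives $N\ge cKp/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(3)]
Apply Lemma~\ref{lem:sparse} with $\beta=\lfloor1/(4\eps)\rfloor$ and $n=2\beta^2$. Some null instance $\D$ has $\E_\D N\ge cK/\eps^2$. All its means equal $1/2$, so $U\le K/\eps$.

Its support has at most $n$ patterns. Lemma~\ref{lem:cover}, with $m=1$ and $S$ large, gives for every $\omega$ a decoder with $k$ probes and $\omega$-average squared error at most $4\ln n/k$. Decoders can be mixed, so the minimax theorem bounds the infimum of the largest coordinate error by the same quantity. Also probing $*$ gives $\tau(k+1)\le\ln n/(k\eps^2)$ for every integer $k\ge1$. Since $\tau$ is nonincreasing and at most $\eps^{-2}$, we conclude that $W\le C\eps^{-2}\ln(1/\eps)$.
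\end{proof}

\end{document}
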